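\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Shi}{\operatorname{Shi}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Imitating Explosiveness in Devolatized Asset Prices Using Leverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boswijk, Yu and Zu test for explosive prices by dividing each daily return by that day's volatility and cumulating the ratios into a pseudo-sample. They assume that volatility is independent of the price shocks. We ask how closely the pseudo-sample of a martingale can imitate that of a bubble when this assumption is dropped. We consider continuous prices, devolatized by their exact integrated volatility. Volatility may respond to past prices in any way, provided each day's volatility is known in advance up to a factor $\Lambda>1$. We show that $n$ devolatized returns of a martingale can be asymptotically indistinguishable from i.i.d.\ $N(a/\sqrt{2\log n},1)$ variables if $\int_0^a t^{-1}\sinh t\,\dd t<\frac12\log\Lambda$, and cannot be if the inequality is reversed. The TVPWY statistic can diverge at rate $\sqrt{n/\log n}$ along such martingales. Under moment conditions, an explosive regime that multiplies the log price by $n^\lambda$ can be detected from the pseudo-sample if and only if $\lambda\geqslant1/2$. The boundary is the same if log volatility is instead known to follow a given fractional Ornstein-Uhlenbeck model. For explosive rates $c/n^\alpha$ with $1/2<\alpha<1$ and constant volatility, we find the shortest leverage-robust date-stamping delay attainable from the pseudo-sample, up to $o_p(n^\alpha)$.
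\end{abstract}

\noindent Keywords: Asset price bubbles; Devolatization; Leverage effect; Skorokhod embedding; Detection boundary.

\section{Introduction}

Since \citet{phillips2011}, recursive right-tailed unit root tests have been the standard tool for finding explosive episodes in asset prices. Their sensitivity to changing volatility has led to procedures that rescale returns before testing. \citet{byz}, hereafter BYZ, divide each daily return by a high-frequency estimate of the same day's integrated volatility and cumulate the ratios. If the price is a martingale and volatility is independent of the price shocks, this \emph{pseudo-sample} is asymptotically a Gaussian random walk. Their TVPWY test and their date-stamping rule rest on that fact.

The independence assumption excludes the leverage effect. BYZ acknowledge this, and point to evidence that standardized returns look i.i.d.\ normal even in markets with leverage. That suggests a natural safeguard. If leverage distorts the pseudo-sample, one might expect it to leave traces, such as skewness or serial dependence, by which it could be told apart from a true drift. So we ask: \emph{can a martingale have the same pseudo-sample as a bubble, and if so, how strong a bubble?}

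In this paper we answer the question with an exact constant. Suppose that each day's integrated volatility is known at the open up to a factor $\Lambda>1$, and define $a_\Lambda>0$ by
\begin{equation}\label{alambda}
\Shi(a_\Lambda)=\tfrac12\log\Lambda,\qquad \Shi(a):=\int_0^a\frac{\sinh t}{t}\,\dd t .
\end{equation}
For example, $a_2\approx0.344$. Over $n$ days, leverage can reproduce the whole joint law of Gaussian devolatized returns with any predictable drift of size at most $a/\sqrt{2\log n}$, where $a<a_\Lambda$, up to a vanishing error in total variation. The constant $a_\Lambda$ cannot be increased. Without leverage, a constant drift is detectable as soon as it is of larger order than $n^{-1/2}$.

There are three consequences. The TVPWY statistic can diverge along martingales, however close $\Lambda$ is to one. No other test based on the pseudo-sample avoids the problem: under moment conditions, its power is asymptotically no larger than its size against a regime that multiplies the log price by $n^\lambda$ with $\lambda<1/2$. Finally, for the mildly explosive regimes of Section~\ref{sec:monitor}, consistent date-stamping remains possible, and under constant volatility $a_\Lambda$ determines the earliest possible alarm.

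The paper is related to three strands of literature. The first concerns rescaled unit root and bubble tests \citep{beare2018,harvey2024}, dating under persistent stochastic volatility \citep{sarkar2026}, and spurious explosiveness caused by trends or fundamentals \citep{wang2022,chen2026}. In our examples the price has no trend, and the spurious signal is created by the rescaling.

The second concerns standardized returns. It is known that leverage can destroy their normality, and that sampling in financial time restores it \citep{peters2006,abd2007,abfn2010}. We show that leverage can instead preserve normality, to an accuracy that no test can detect, while moving the mean.

The third concerns the variable $B_T/\sqrt T$, for a Brownian motion $B$ and a stopping time $T$, which is what a devolatized return becomes after a time change. Optimal stopping of such ratios goes back to \citet{shepp1969}, moment bounds are given by \citet{pena2004}, and normal approximations with a mean correction are used in sequential analysis \citep{woodroofe1992}. We use the classical reduction to an Ornstein-Uhlenbeck (OU) process \citep{breiman1967}, and a randomized barrier in the spirit of \citet{root1969} and \citet{rost1971}. \citet{ahs2015} give necessary conditions and sufficient conditions for embedding a law exactly in a diffusion in bounded time. Our target has no such embedding, and we determine the exponential order of the best approximation error. To our knowledge, neither this exponent nor the resulting limits on inference have been obtained before.

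Section~2 sets out the model. Section~3 determines how much drift can be imitated. Sections~4 and~5 treat testing and monitoring, and Section~6 concludes. Lemmas and proofs are in the Appendices.

We write $\law(X)$ for the law of $X$ and $\|\nu-\nu'\|=\sup_E|\nu(E)-\nu'(E)|$ for total variation distance. The standard normal density and upper tail probability are $\varphi$ and $\bar\Phi$, and $e_m(x):=\varphi(x-m)/\varphi(x)=e^{mx-m^2/2}$. We read $\exp(-a^2/0)$ as $0$.

\section{The Model and the Pseudo-sample}

The low-frequency sampling interval is one unit of time, called a day. A \emph{martingale model} consists of a filtration $(\F_t)$ satisfying the usual conditions, an $(\F_t)$-Brownian motion $W$, and a continuous, strictly positive, adapted process $\sigma$. The log price is the local martingale
\[
y_t=\int_0^t\sigma_u\,\dd W_u,\qquad 0\leqslant t\leqslant n .
\]
The dependence of $\sigma$ on the past of $W$ is unrestricted, and we refer to any such dependence as leverage. The integrated volatility, the devolatized return and the pseudo-sample are
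\begin{equation}\label{pseudo}
\omega_i:=\Big(\int_{i-1}^i\sigma_u^2\,\dd u\Big)^{1/2},\qquad
\xi_i:=\frac{y_i-y_{i-1}}{\omega_i},\qquad x_i:=\sum_{j=1}^i\xi_j .
\end{equation}
This is the infeasible pseudo-sample of BYZ, which their feasible version estimates. All our results concern (\ref{pseudo}). Theorem~\ref{thm:tvpwy} covers the feasible version as well.

For $\Lambda>1$, let $\M(\Lambda)$ be the class of martingale models in which
\[
f_i\leqslant\omega_i\leqslant\Lambda f_i,\qquad i=1,\ldots,n,
\]
for some positive $\F_{i-1}$-measurable variables $f_i$. The $f_i$ need not be observed and may change arbitrarily from day to day. Thus $\Lambda$ limits only the surprise in daily volatility.

The sequences to be imitated have the following form. A \emph{Gaussian signal} with drifts $m_i$ is a sequence
\begin{equation}\label{signal}
\xi_i^\circ=m_i+\varepsilon_i,\qquad m_i=m_i(\zeta,\xi^\circ_1,\ldots,\xi^\circ_{i-1}),\qquad i=1,\ldots,n .
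\end{equation}
Here the $\varepsilon_i$ are i.i.d.\ $N(0,1)$, the functions $m_i$ are measurable, and $\zeta$ is a random element of a Polish space, independent of $(\varepsilon_i)$. In our applications, $\zeta$ is the volatility path of an explosive price.

\section{Imitating a Drift}

\subsection{Bounded Volatility Surprises}

Consider first a single day, and let
\[
D_\Lambda(m):=\inf_{\M(\Lambda)}\|\law(\xi_1)-N(m,1)\| .
\]
Without leverage $\xi_1$ is $N(0,1)$, and the distance is of order $|m|$. With leverage it is exponentially smaller.

\begin{theorem}\label{thm:day}
Let $\Lambda>1$. Then $D_\Lambda(m)>0$ for every $m\neq0$, and
\[
D_\Lambda(m)=\exp\Big\{-\frac{a_\Lambda^2+o(1)}{2m^2}\Big\}\qquad\text{as }m\to0 .
\]
\end{theorem}

The lower bound comes from the bounded, odd, nondecreasing function
\begin{equation}\label{G}
G_A(x):=\int_0^x\frac{\one\{|u|\leqslant A\}}{2\varphi(u)}\,\dd u .
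\end{equation}
Lemma~\ref{lem:G} shows that no model in $\M(\Lambda)$ can give $G_A(\xi_1)$ a mean above $\frac12\log\Lambda$, whatever the value of $A$. Under $N(m,1)$ with $m$ small, the mean is about $\Shi(mA)$. Imitation must therefore fail in the tails, at about $a_\Lambda/m$ standard deviations. Lemmas~\ref{lem:embed} and~\ref{lem:day} show that it can succeed almost up to that point. The largest of $n$ Gaussian observations is about $\sqrt{2\log n}$, which explains the next result.

\begin{theorem}\label{thm:n}
Let $\Lambda>1$.

(a) For every $a\in(0,a_\Lambda)$ there is a constant $C=C(a,\Lambda)$ with the following property. For every $n$ and every Gaussian signal, some model in $\M(\Lambda)$ has $1\leqslant\omega_i\leqslant\Lambda$, $C^{-1}\leqslant\sigma_t\leqslant\Lambda$, and
\[
\|\law(\xi_1,\ldots,\xi_n)-\law(\xi_1^\circ,\ldots,\xi_n^\circ)\|\leqslant C\sum_{i=1}^nE\exp\Big(-\frac{a^2}{2m_i^2}\Big).
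\]

(b) If $\mu_n\sqrt{2\log n}\to a\in[0,\infty]$, then
\[
\inf_{\M(\Lambda)}\|\law(\xi_1,\ldots,\xi_n)-N(\mu_n,1)^{\otimes n}\|\longrightarrow
\begin{cases}0,&a<a_\Lambda,\\ 1,&a>a_\Lambda.\end{cases}
\]
\end{theorem}

\begin{remark}
Take $0<a<a_\Lambda$ in part (b). Along the imitating martingales, every location-invariant check of normality or independence has, up to $o(1)$, the rejection probability that it has without leverage. Yet $x_n/\sqrt n$ diverges. Passing such checks therefore does not justify a random walk approximation to the pseudo-sample.
\end{remark}

\begin{remark}
To produce a positive drift, the construction lowers volatility earlier on days when the price has risen. This is leverage of the usual sign.
\end{remark}

\subsection{A Prescribed Volatility Model}

The volatility in Theorem~\ref{thm:n} is built for the purpose. We now show that imitation remains possible when the law of the volatility process is prescribed, and only its dependence on $W$ may be chosen. Let $\sigma$ be continuous, strictly positive and adapted to a filtration $(\V_t)$ satisfying the usual conditions. Define
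\[
\rho_i:=\frac1{\omega_i}\Big(\int_{i-1}^{i-1/2}\sigma_u^2\,\dd u\Big)^{1/2},\qquad
v_i:=\operatorname{Var}(\rho_i\mid\V_{i-1/2}).
\]
The variable $v_i$ measures how uncertain the day's volatility still is at midday.

\begin{theorem}\label{thm:law}
For every such $\sigma$ and every Gaussian signal with $|m_i|\leqslant\delta$ for all $i$, where $\delta>0$, there is a martingale model whose volatility process has the law of $\sigma$ and for which
\[
\|\law(\xi_1,\ldots,\xi_n)-\law(\xi_1^\circ,\ldots,\xi_n^\circ)\|\leqslant4\sum_{i=1}^nE\exp\Big(-\frac{v_i^2}{400\,\delta^2}\Big).
\]
\end{theorem}

\begin{remark}
This model is obtained from the no-leverage model by an equivalent change of measure, under which afternoon volatility responds to the morning return. It has all the almost sure path properties of the no-leverage model. In particular, it introduces no instantaneous covariation between price and volatility.
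\end{remark}

\section{Testing Explosiveness}

The TVPWY statistic is the supremum of recursive statistics $\mathrm{TVDF}_\tau$. It is at least as large as the full-sample statistic
\[
\mathrm{TVDF}_1=\frac{\sum_{i=2}^n(x_i-x_{i-1})(x_{i-1}-\bar x)}{\big(\sum_{i=2}^n(x_{i-1}-\bar x)^2\big)^{1/2}},\qquad \bar x:=\frac1{n-1}\sum_{i=2}^nx_{i-1}.
\]
The feasible version uses the returns $r_{ij}$ of day $i$ over intervals of length $h$, and a truncation level $\phi_h$. It replaces $\xi_i$ by
\[
\hat\xi_i:=\frac{\sum_jr_{ij}\one\{|r_{ij}|<\phi_h\}}{\big(\sum_jr_{ij}^2\one\{|r_{ij}|<\phi_h\}\big)^{1/2}} .
\]

\begin{theorem}\label{thm:tvpwy}
For every $\Lambda>1$ there is a sequence of models in $\M(\Lambda)$, with volatility bounded above and away from zero uniformly in $n$, along which $\mathrm{TVDF}_1/\sqrt{n/\log n}$ converges in probability to a positive constant. The same holds for the feasible statistic if $nh\to0$ and $\phi_h\asymp h^\varpi$ with $0<\varpi<1/2$.
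\end{theorem}

The TVPWY test thus has asymptotic size one over $\M(\Lambda)$. This remains so with the diverging critical values that BYZ allow for date-stamping, which are $o(\log^2n)$. There is no conflict with their theorems, which assume no leverage.

To see whether another test could do better, consider the alternative of BYZ without jumps:
\begin{equation}\label{alt}
\dd y_t=\kappa\one\{t>i_1\}\,y_t\,\dd t+\sigma_t\,\dd W_t,\qquad y_0=0,\qquad i_1=\lfloor\tau_1n\rfloor,
\end{equation}
where $\tau_1\in(0,1)$ is fixed and $\kappa=\kappa_n>0$. The pseudo-sample is again defined by (\ref{pseudo}). We use the following assumptions.

\begin{description}
\item[A1] In (\ref{alt}), $\sigma$ is continuous, strictly positive and independent of $W$, its law does not depend on $n$, and $\sup_iE(\omega_i^p+\omega_i^{-p})<\infty$ for all $p>0$.
\item[A2] For some filtration $(\V_t)$ as in Section 3.2, $\sup_iEv_i^{-p}<\infty$ for all $p>0$.
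\end{description}

By Lemma~\ref{lem:gauss}, both moment conditions hold if $\log\sigma^2$ is a stationary OU or fractional OU process. Let $\M_\sigma$ be the class of martingale models whose volatility has the same law as in (\ref{alt}). A \emph{pseudo-sample test} is a measurable function of $(\xi_1,\ldots,\xi_n)$ with values in $[0,1]$. Its size is the supremum of its rejection probability over the null class.

\begin{theorem}\label{thm:test}
Let A1 hold and let $e^{\kappa(n-i_1)}=n^\lambda$ for a fixed $\lambda>0$. Take as the null class either $\M(\Lambda)$ with $\Lambda>1$ or, if A2 also holds, $\M_\sigma$.

(a) If $\lambda<1/2$, the power of every pseudo-sample test against (\ref{alt}) is at most its size plus $o(1)$.

(b) If $\lambda\geqslant1/2$, the test that rejects when $|\xi_n|>\sqrt{\log n}$ has size tending to zero and power tending to one.
\end{theorem}

\begin{remark}
The loss is caused by devolatization. The martingales used in the proof of (a) all have $Ey_n^2=O(n)$, whereas $|y_n|$ is of order $n^{1/2+\lambda}$ under (\ref{alt}). The last price alone separates the two cases for every $\lambda>0$.
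\end{remark}

\section{Real-time Monitoring}\label{sec:monitor}

An \emph{alarm rule} is a stopping time $\tilde\imath$ of the sequence $(\xi_i)$, with values in $\{1,\ldots,n,\infty\}$. Its false alarm probability is
\[
\beta_n(\tilde\imath):=\sup_{\M(\Lambda)}P(\tilde\imath\leqslant n).
\]
The function (\ref{G}) yields a rule that is valid under leverage. For integers $w\geqslant\log^6n$, put $A_w:=\{2\log(w/\log^5n)\}^{1/2}$. Let $\hat\imath$ be the first $i\leqslant n$ for which
\begin{equation}\label{rule}
\max_{\log^6n\leqslant w\leqslant i}\ \Big|\frac1w\sum_{j=i-w+1}^iG_{A_w}(\xi_j)\Big|>\frac12\log\Lambda+\frac1{\log n},
\end{equation}
and let $\hat\imath=\infty$ if there is none. The rule depends only on $n$ and $\Lambda$. We add two assumptions on (\ref{alt}).

\begin{description}
\item[A3] There are constants with $0<\underline\omega\leqslant\omega_i\leqslant\bar\omega<\infty$ for all $i$.
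\item[A4] $n\kappa\to\infty$ and $\kappa\sqrt{n\log n}\to0$.
\end{description}

Put $s_n:=\sqrt{2\log(1/\kappa)}$. The daily drift $\kappa|y_t|$ reaches $b/s_n$ at about the time
\[
T(b):=i_1+\Big\lfloor\frac1\kappa\log\frac{b}{\kappa s_n|y_{i_1}|}\Big\rfloor .
\]

\begin{theorem}\label{thm:monitor}
Let $\Lambda>1$. Then $\beta_n(\hat\imath)\to0$. Under (\ref{alt}) with A1, A3 and A4, the following hold.

(a) If $0<b<a_\Lambda\underline\omega$, every alarm rule satisfies $P(\tilde\imath\leqslant T(b)\wedge n)\leqslant\beta_n(\tilde\imath)+o(1)$.

(b) If $b>a_\Lambda\bar\omega$, then $P(T(b)\leqslant n,\ \hat\imath>T(b))\to0$.

(c) If $\sigma$ is a constant and $\kappa=c/n^\alpha$ with $c>0$ and $1/2<\alpha<1$, then
\[
\kappa(\hat\imath-i_1)=\log\frac{a_\Lambda\sigma}{\kappa|y_{i_1}|\sqrt{2\log(1/\kappa)}}+o_p(1).
\]
Moreover, $P(\tilde\imath\leqslant\hat\imath-\epsilon/\kappa)\to0$ for every $\epsilon>0$ and every sequence of alarm rules with $\beta_n(\tilde\imath)\to0$.
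\end{theorem}

\begin{remark}
In (c) the delay is $(\alpha-\frac12+o_p(1))\kappa^{-1}\log n$. Hence $\hat\imath/n\to\tau_1$ in probability, and consistent date-stamping survives leverage. The shortest window $\log^6n$ is chosen to simplify the proof. It is too long for realistic samples, so (\ref{rule}) would need recalibration before use.
\end{remark}

\section{Conclusion}

When daily volatility surprises are bounded by a factor $\Lambda$, leverage can imitate a drift in the devolatized returns up to $a_\Lambda/\sqrt{2\log n}$, and a larger constant drift can be detected. This limits what any test or monitoring rule can learn from the pseudo-sample alone. The results are asymptotic and worst-case. The imitating martingales depend on $n$, and their leverage may vary with time and with past prices. We make no claim about the size of the distortion under a constant leverage correlation, or about any particular empirical finding.

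\section*{Appendix A: Lemmas}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

The constant $C$ does not depend on $n$ and may differ between occurrences. For the standard results of stochastic calculus used below, see \citet{ry1999}. If $B$ is a Brownian motion, then $U_s:=e^{-s/2}B_{e^s}$, $s\geqslant0$, is a stationary, time-reversible OU process with $N(0,1)$ marginals. It solves $\dd U_s=-\frac12U_s\,\dd s+\dd\beta_s$ for a Brownian motion $\beta$, and its generator is $\mathcal A=\frac12(\partial_x^2-x\partial_x)$.

\begin{lemma}\label{lem:G}
Let $A>0$. Then $\sup|G_A|\leqslant2Ae^{A^2/2}$, and the following hold.

(a) In every model in $\M(\Lambda)$,
\[
|E[G_A(\xi_i)\mid\F_{i-1}]|\leqslant\tfrac12\log\Lambda,\qquad E[\,|G_A(\xi_i)|\mid\F_{i-1}]\leqslant2A+\log\Lambda .
\]

(b) If $m\geqslant0$ and $\varepsilon\sim N(0,1)$,
\[
EG_A(m+\varepsilon)\geqslant e^{-m^2/2}\Shi(mA),\qquad E|G_A(m+\varepsilon)|\leqslant A(2+me^{mA}).
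\]
\end{lemma}

\begin{proof}
Write $G=G_A$. The uniform bound is immediate.

(a) Apply the Dambis-Dubins-Schwarz theorem to $(y_{i-1+t}-y_{i-1})/f_i$, $0\leqslant t\leqslant1$. On an extended space, $\xi_i=B_T/\sqrt T$, where $B$ is a Brownian motion in a filtration whose initial $\sigma$-field contains $\F_{i-1}$, and $T=\omega_i^2/f_i^2\in[1,\Lambda^2]$ is a stopping time. Thus $\xi_i=U_S$ with $S=\log T\leqslant L:=2\log\Lambda$. In the rest of (a), expectations are conditional on $\F_{i-1}$.

Let $\ell^x$ be the local time of $U$ at $x$. Tanaka's formula and stationarity give
\[
E\ell_L^x=\tfrac L2E[\operatorname{sgn}(U_0-x)U_0]=L\varphi(x).
\]
The second derivative of $G$ is the measure $xG'(x)\,\dd x+(\delta_{-A}-\delta_A)/(2\varphi(A))$. In the It\^o-Tanaka formula, its absolutely continuous part cancels the drift of $U$, so
\[
G(U_S)=G(U_0)+\int_0^SG'(U_s)\,\dd\beta_s+\frac{\ell_S^{-A}-\ell_S^{A}}{4\varphi(A)} .
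\]
The first two terms have mean zero, and $0\leqslant E\ell_S^{\pm A}\leqslant L\varphi(A)$. Hence $|EG(U_S)|\leqslant L/4$.

The same cancellation occurs for $|G|$. Its second derivative has negative atoms at $\pm A$ and an atom of size $1/\varphi(0)$ at zero. Therefore
\[
E|G(U_S)|\leqslant E|G(U_0)|+\frac L2=\int_0^A\frac{\bar\Phi(u)}{\varphi(u)}\,\dd u+\frac L2\leqslant2A+\frac L2,
\]
because $\bar\Phi\leqslant2\varphi$ on $[0,\infty)$.

(b) By Fubini's theorem,
\[
EG(m+\varepsilon)=\int_0^A\frac{\bar\Phi(u-m)-\bar\Phi(u+m)}{2\varphi(u)}\,\dd u
=\frac12\int_0^A\!\int_{-m}^me_\nu(u)\,\dd\nu\,\dd u\geqslant e^{-m^2/2}\int_0^A\frac{\sinh(mu)}u\,\dd u .
\]
Likewise $E|G(m+\varepsilon)|\leqslant\int_0^A\bar\Phi(u-m)/\varphi(u)\,\dd u$. The integrand equals $\bar\Phi(u)/\varphi(u)+\int_0^me_\nu(u)\,\dd\nu$, which is at most $2+me^{mA}$.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $b,L>0$ satisfy $4\Shi(b)<L$, and let $\mathcal E$ be a standard exponential variable independent of $U$. There is $\mu_0>0$ such that, for $0<|\mu|\leqslant\mu_0$, some stopping time $S\leqslant L$ of the filtration generated by $U$ and $\mathcal E$ satisfies
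\[
\|\law(U_S)-N(\mu,1)\|\leqslant e^b\exp\{-b^2/(2\mu^2)\}.
\]
The stopping time depends measurably on $\mu$.
\end{lemma}

\begin{proof}
By symmetry, take $\mu>0$. We prescribe the density of the paths not yet stopped, and then read off the stopping rate.

\emph{Step 1: a barrier.} Choose $b'>b$, $\gamma\in(0,e^{-b'}/2)$ and $\eta>0$ such that
\[
4\Shi(b')/(1-\gamma)+2\eta\leqslant L .
\]
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-b,b]$ and to zero outside $[-b',b']$. Define a nonincreasing function $\psi$ by $\inf\psi=\eta$ and
\[
\psi'(x)=-\frac{2\chi(\mu x)}{1-\gamma}\int_0^\mu e_\nu(x)\,\dd\nu .
\]
Then $|\psi'|\leqslant4e^{b'}\mu$. The total decrease of $\psi$ is at most
\[
\frac2{1-\gamma}\int_{-b'/\mu}^{b'/\mu}\frac{e^{\mu x}-1}x\,\dd x=\frac{4\Shi(b')}{1-\gamma},
\]
so $\eta\leqslant\psi\leqslant L-\eta$. Since $(\partial_x-x)e_\nu=-\partial_\nu e_\nu$,
\[
R(x):=1+(1-\gamma)\mathcal A\psi(x)=1+\chi(\mu x)\{e_\mu(x)-1\}-\mu\chi'(\mu x)\int_0^\mu e_\nu(x)\,\dd\nu .
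\]
Thus $R=e_\mu$ on $[-b/\mu,b/\mu]$. The last term is $O(\mu^2)$ uniformly in $x$, and $e_\mu(x)\geqslant e^{-b'-\mu^2/2}$ wherever $\chi(\mu x)>0$. Hence $R\geqslant\gamma$ everywhere once $\mu$ is small.

\emph{Step 2: a stopping rate.} Fix a smooth probability density $k$ supported in $[-\eta,\eta]$. For $0\leqslant s\leqslant L$, put
\[
u(s,x):=(1-\gamma)\int_{s-\psi(x)}^\infty k(z)\,\dd z+\gamma\Big(1-\frac sL\Big).
\]
Then $u(0,\cdot)=1$, $u(L,\cdot)=0$, and $u(s,\cdot)\geqslant\gamma(1-s/L)$. Differentiation gives
\[
j(s,x):=(\mathcal Au-\partial_su)(s,x)=\{R(x)-\gamma\}\,k(s-\psi(x))-\frac{1-\gamma}2\,\psi'(x)^2\,k'(s-\psi(x))+\frac\gamma L .
\]
The middle term is $O(\mu^2)$ uniformly, so $j\geqslant0$ for small $\mu$. Also $\int_0^Lj(s,x)\,\dd s=R(x)$. For $s<L$ put $r:=j/u$, and define
\[
S:=\inf\Big\{s<L:\int_0^sr(t,U_t)\,\dd t>\mathcal E\Big\}\wedge L .
\]
This is measurable in $\mu$.

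\emph{Step 3: the stopped law.} Fix $s<L$. The reversed process $\tilde U_t=U_{s-t}$ is again an OU process. Because $\mathcal Au-\partial_su-ru=0$, It\^o's formula shows that
\[
u(s-t,\tilde U_t)\exp\Big\{-\int_0^tr(s-z,\tilde U_z)\,\dd z\Big\},\qquad0\leqslant t\leqslant s,
\]
is a bounded martingale. Comparing $t=0$ with $t=s$ gives
\[
E\Big[\exp\Big\{-\int_0^sr(t,U_t)\,\dd t\Big\}\Bigm|U_s\Big]=u(s,U_s).
\]
Hence $P(S>s)=Eu(s,U_s)\to0$ as $s\uparrow L$, so $S<L$ almost surely. For bounded measurable $g$,
\[
Eg(U_S)=\int_0^LE[g(U_s)\,r(s,U_s)\,u(s,U_s)]\,\dd s=\int g(x)R(x)\varphi(x)\,\dd x .
\]
The law of $U_S$ therefore agrees with $N(\mu,1)$ on $[-b/\mu,b/\mu]$. For $\mu^2\leqslant b$, the distance between them is at most
\[
2\bar\Phi(b/\mu-\mu)\leqslant\exp\{-(b/\mu-\mu)^2/2\}\leqslant e^b\exp\{-b^2/(2\mu^2)\}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:day}
Let $0<a<a_\Lambda$. There is $C=C(a,\Lambda)$ such that for each $m\in\mathbb R$ one can construct, measurably in $m$, a one-day martingale model from $W$ and an independent exponential variable, with
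\[
\sigma_0=\sigma_1=\Lambda,\quad C^{-1}\leqslant\sigma_t\leqslant\Lambda,\quad1\leqslant\omega_1\leqslant\Lambda,\quad
\|\law(\xi_1)-N(m,1)\|\leqslant Ce^{-a^2/(2m^2)} .
\]
\end{lemma}

\begin{proof}
By (\ref{alambda}), we can choose $\delta>0$ such that $L:=2\log\Lambda-\delta$ and $b:=ae^{\delta/2}$ satisfy $4\Shi(b)<L$. Put $\mu:=me^{\delta/2}$, and form $U$ from the Brownian motion $B_v:=\Lambda W_{v/\Lambda^2}$. Take $S$ from Lemma~\ref{lem:embed} if $0<|\mu|\leqslant\mu_0$, and take $S=0$ otherwise. Then $t_0:=e^S/\Lambda^2\leqslant e^{-\delta}$ is a stopping time in calendar time. Set
\[
\sigma_t^2:=\Lambda^2\exp\{-\vartheta\,(t-t_0)^+(1-t)\},
\]
where $\vartheta=\vartheta(S)\geqslant0$ is chosen to make $\omega_1^2=e^{S+\delta}$. As $\vartheta$ increases from $0$ to $\infty$, $\omega_1^2$ decreases strictly from $\Lambda^2=e^{L+\delta}$ to $e^S$. So $\vartheta(S)$ exists and is unique. It is continuous on $[0,L]$, and hence bounded. The process $\sigma$ is continuous and adapted, and has the stated bounds.

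We have $y_{t_0}=e^{S/2}U_S$. Given $\F_{t_0}$, the return $y_1-y_{t_0}$ is $N(0,e^{S+\delta}-e^S)$. Therefore
\[
\xi_1=e^{-\delta/2}U_S+(1-e^{-\delta})^{1/2}Z,
\]
with $Z\sim N(0,1)$ independent of $U_S$. This operation maps $N(\mu,1)$ to $N(m,1)$ and does not increase total variation distance. Since $b/\mu=a/m$, Lemma~\ref{lem:embed} gives the claim for $0<|\mu|\leqslant\mu_0$. For $m=0$ the distance is zero. For $|\mu|>\mu_0$ the claim holds on enlarging $C$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $\nu$ and $\nu'$ be laws of $(\zeta,\xi_1,\ldots,\xi_n)$ with the same $\zeta$-marginal. Let $K_i$ and $K_i'$ be the corresponding conditional laws of $\xi_i$ given $(\zeta,\xi_1,\ldots,\xi_{i-1})$. Then $\|\nu-\nu'\|\leqslant\sum_iE_\nu\|K_i-K_i'\|$.
\end{lemma}

\begin{proof}
Let $\nu_i$ be generated by $K_1,\ldots,K_i,K'_{i+1},\ldots,K_n'$. Then $\nu_0=\nu'$, $\nu_n=\nu$, and $\|\nu_i-\nu_{i-1}\|\leqslant E_\nu\|K_i-K_i'\|$.
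\end{proof}

\begin{lemma}\label{lem:gauss}
Suppose that $X_t:=\log\sigma_t^2=\theta+\int_{-\infty}^tg(t-u)\,\dd B_u$ has continuous paths, where $g\in L^2(0,\infty)$ does not vanish almost everywhere on $(0,1/2)$. Let $\V_t$ be generated by the increments of $B$ up to time $t$. Then the moment conditions in A1 and A2 hold.
\end{lemma}

The stationary OU and fractional OU processes have this form; see \citet{bb2011}.

\begin{proof}
By stationarity it suffices to take $i=1$. By Fernique's theorem, the supremum norm of a continuous Gaussian process on a compact interval has all exponential moments. This gives the condition in A1.

On $[1/2,1]$, write $X=\hat X+\tilde X$ with $\hat X=E[X\mid\V_{1/2}]$. Both parts are continuous Gaussian processes, and $\tilde X$ is nonzero and independent of $\V_{1/2}$. Regress $\tilde X$ on one of its nondegenerate coordinates to obtain $\tilde X_t=Zc_t+X_t'$. Here $Z\sim N(0,1)$ is independent of $X'$, and $c$ is a nonzero continuous function. Put
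\[
Y:=\sup_{[0,1/2]}|X|\vee\sup_{[1/2,1]}|\hat X|,\qquad
F:=\rho_1^{-2}-1=\int_{1/2}^1e^{X_t}\dd t\Big/\int_0^{1/2}e^{X_t}\dd t .
\]
Choose $K$ with $P(\sup|X'|\leqslant K)>0$. On that event, regard $F$ and $\rho_1$ as functions of $Z\in[-1,2]$. Then $1+F\leqslant Ce^{2Y}$ and $F''\geqslant C^{-1}e^{-2Y}$.

For $z\in[0,1]$, it follows that two of the values $F(z-1)$, $F(z)$, $F(z+1)$ differ by at least $C^{-1}e^{-2Y}$. The corresponding values of $\rho_1=(1+F)^{-1/2}$ differ by at least $C^{-1}e^{-5Y}$. So for every real $r$,
\[
\sum_{l=-1}^1\{\rho_1(z+l)-r\}^2\geqslant C^{-1}e^{-10Y}.
\]
Take $r=E[\rho_1\mid\V_{1/2}]$, and integrate over $z\in[0,1]$ and over $X'$. Since $\varphi$ is bounded below on $[-1,2]$, we obtain $v_1\geqslant C^{-1}e^{-10Y}$. Fernique's theorem now gives A2.
\end{proof}

\begin{lemma}\label{lem:disc}
Let A1 hold and let $\kappa\leqslant1$. The law of $(\sigma,y_1,\ldots,y_n)$ under (\ref{alt}) is within total variation distance $C\kappa\sqrt n$ of its law under
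\begin{equation}\label{disc}
y_i=e^{\kappa\one\{i>i_1\}}y_{i-1}+\omega_i\varepsilon_i,
\end{equation}
where the $\varepsilon_i$ are i.i.d.\ $N(0,1)$ and independent of $\sigma$. Under (\ref{disc}), the devolatized returns form a Gaussian signal with $\zeta=\sigma$ and $m_i=\one\{i>i_1\}(e^\kappa-1)y_{i-1}/\omega_i$.
\end{lemma}

\begin{proof}
Given $\sigma$, the solution of (\ref{alt}) satisfies (\ref{disc}) with independent centered normal $\varepsilon_i$ whose variances lie in $[1,e^{2\kappa}]$. The Kullback-Leibler divergence between the two laws is therefore at most $Cn\kappa^2$, and Pinsker's inequality applies. The last claim holds because $y_{i-1}=\sum_{j<i}\omega_j\xi_j$.
\end{proof}

\begin{lemma}\label{lem:rule}
The rule (\ref{rule}) has the following properties.

(a) $\beta_n(\hat\imath)\to0$.

(b) Let $a>a_\Lambda$, and let $w=w_n\leqslant n$ be integers with $\log w/\log\log n\to\infty$. Apply the rule to any sequence of Gaussian signals. With probability tending to one, $\hat\imath\leqslant i$ for every $i\in[w,n]$ such that $m_{i-w+1},\ldots,m_i$ have a common sign and absolute values of at least $a/\sqrt{2\log w}$.
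\end{lemma}

\begin{proof}
We use the inequality of \citet{freedman1975}. If martingale differences are bounded by $K$, and their conditional variances sum to at most $V$, then their sum exceeds $t$ in absolute value with probability at most $2\exp\{-t^2/(2V+2Kt)\}$.

(a) Fix a window of length $w$ and write $A=A_w$. For large $n$ we have $1\leqslant A^2\leqslant2\log n$. Center each $G_A(\xi_j)$ at its conditional mean given $\F_{j-1}$. By Lemma~\ref{lem:G} and the bound $G_A^2\leqslant|G_A|\sup|G_A|$, we may take
\[
K=4Ae^{A^2/2},\qquad V=CwA^2e^{A^2/2},\qquad t=w/\log n .
\]
Since $e^{A^2/2}=w/\log^5n$, the probability bound is at most $2\exp(-C^{-1}\log^2n)$, uniformly over $\M(\Lambda)$. The conditional means are at most $\frac12\log\Lambda$ in absolute value, and there are at most $n^2$ windows. This proves (a).

(b) Put $m:=a/\sqrt{2\log w}$ and $A=A_w$. Then $m\to0$, $mA\leqslant a$ and $mA\to a$. By Lemma~\ref{lem:G}(b), the same concentration bound applies to the two i.i.d.\ sequences $G_A(m+\varepsilon_j)$ and $G_A(m-\varepsilon_j)$. With probability tending to one, all their averages over windows of length $w$ are at least
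\[
e^{-m^2/2}\Shi(mA)-1/\log n .
\]
This tends to $\Shi(a)>\frac12\log\Lambda$. Finally, $m_j\geqslant m$ implies $G_A(m_j+\varepsilon_j)\geqslant G_A(m+\varepsilon_j)$, and $m_j\leqslant-m$ implies $-G_A(m_j+\varepsilon_j)\geqslant G_A(m-\varepsilon_j)$.
\end{proof}

\section*{Appendix B: Proofs of Theorems}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

\begin{proof}[Proof of Theorem \ref{thm:day}]
By symmetry, take $m>0$. Lemma~\ref{lem:day} gives $\limsup_{m\to0}2m^2\log D_\Lambda(m)\leqslant-a_\Lambda^2$. For every $A>0$, Lemma~\ref{lem:G} gives
\[
e^{-m^2/2}\Shi(mA)-\tfrac12\log\Lambda\leqslant2\sup|G_A|\,D_\Lambda(m)\leqslant4Ae^{A^2/2}D_\Lambda(m).
\]
For fixed $m$, the left side is positive when $A$ is large, so $D_\Lambda(m)>0$. Now take $A=a/m$ with $a>a_\Lambda$. The left side has a positive limit as $m\to0$, so $\liminf_{m\to0}2m^2\log D_\Lambda(m)\geqslant-a^2$. Let $a\downarrow a_\Lambda$.
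\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:n}]
(a) Take $W$, a copy of $\zeta$ and $n$ exponential variables, all independent, with $\zeta$ and the exponential variables $\F_0$-measurable. On day $i$, use the construction of Lemma~\ref{lem:day} with $m=m_i(\zeta,\xi_1,\ldots,\xi_{i-1})$, that day's increments of $W$, and the $i$th exponential variable. The volatility is continuous, because it equals $\Lambda$ at integer times. Given $(\zeta,\xi_1,\ldots,\xi_{i-1})$, the law of $\xi_i$ is within $C\exp\{-a^2/(2m_i^2)\}$ of $N(m_i,1)$. Apply Lemma~\ref{lem:chain}, with $\nu$ the law of the signal.

(b) If $a<a_\Lambda$, apply (a) with some $a'\in(a,a_\Lambda)$, and note that $n\exp\{-a'^2/(2\mu_n^2)\}\to0$. If $a>a_\Lambda$, apply Lemma~\ref{lem:rule} with $w=n$ and some $a'\in(a_\Lambda,a)$. The probability of $\{\hat\imath\leqslant n\}$ tends to zero uniformly over $\M(\Lambda)$, and to one under $N(\mu_n,1)^{\otimes n}$.
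\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Under $P$, let $\V_n$, $W$ and $\zeta$ be independent. Let $(\F_t)$ be the usual filtration generated by $\zeta$, $(\V_t)$ and $W$. Put $y=\int\sigma\,\dd W$ and $m_i=m_i(\zeta,\xi_1,\ldots,\xi_{i-1})$.

Let $H_k$ be the Hermite polynomials, defined by $e_m=\sum_{k\geqslant0}m^kH_k/k!$, and let $\|\cdot\|_p$ be the $L^p$ norm under $N(0,1)$. We use two standard facts \citep[Chapters 4 and 5]{janson1997}. First, $\|H_k\|_p\leqslant(p-1)^{k/2}\sqrt{k!}$ for $p\geqslant2$. Second, $E[H_k(Z)\mid\xi]=\rho^kH_k(\xi)$ if $(Z,\xi)$ is standard bivariate normal with correlation $\rho$.

\emph{Step 1: one day.} Fix $i$, and put
\[
s:=i-\tfrac12,\qquad Z_i:=\frac{y_s-y_{i-1}}{\rho_i\omega_i},\qquad \tilde\rho_i:=\rho_i-E[\rho_i\mid\V_s],\qquad c_k:=E[\tilde\rho_i\rho_i^k\mid\V_s].
\]
Given $\V_n\vee\F_{i-1}$, the pair $(Z_i,\xi_i)$ is standard bivariate normal with correlation $\rho_i\in(0,1)$. Let $\rho'$ be a conditionally independent copy of $\rho_i$ given $\V_s$, and let $d:=(2v_i)^{1/2}\leqslant1$. For $k\geqslant1$, Jensen's inequality gives
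\[
2c_k=E[(\rho_i-\rho')(\rho_i^k-\rho'^k)\mid\V_s]\geqslant E[\,|\rho_i-\rho'|^{k+1}\mid\V_s]\geqslant d^{k+1}.
\]
Put $p:=v_i^2/(256\delta^2)$, so that $\delta\sqrt p=d^2/32$. On the event $\{p\geqslant2\}$, define the random function
\[
q:=\sum_{k\geqslant1}\frac{m_i^k}{k!\,c_k}H_k .
\]
It has Gaussian mean zero, and
\[
\|q\|_p\leqslant\frac2d\sum_{k\geqslant1}\Big(\frac{\delta\sqrt p}d\Big)^k=\frac2d\sum_{k\geqslant1}\Big(\frac d{32}\Big)^k\leqslant\frac18 .
\]
Obtain $\bar q_i$ by clipping $q$ to $[-\frac14,\frac14]$ and subtracting the Gaussian mean of the result. Then $|\bar q_i|\leqslant\frac12$, and
\begin{equation}\label{clip}
\|q-\bar q_i\|_1\leqslant2\big\|q\one\{|q|>\tfrac14\}\big\|_1\leqslant2\cdot4^{p-1}8^{-p}\leqslant2^{-p}.
\end{equation}
On $\{p<2\}$, set $\bar q_i=0$. The function $\bar q_i$ is measurable with respect to $\mathcal H:=\F_{i-1}\vee\V_s$.

\emph{Step 2: the change of measure.} Define
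\[
\frac{\dd Q}{\dd P}:=\prod_{i=1}^n\{1+\bar q_i(Z_i)\tilde\rho_i\}.
\]
The $i$th factor lies in $[\frac12,\frac32]$, is $\F_i$-measurable, and has conditional mean one given $\V_n\vee\F_{i-1}$. So $Q$ is a probability measure equivalent to $P$, and it agrees with $P$ on the $\sigma$-field generated by $\V_n$ and $\zeta$.

The density process is constant on $[i-1,s]$. On $[s,i]$ it is an affine function, with $\F_s$-measurable coefficients, of the martingale $E[\tilde\rho_i\mid\V_t]$. That martingale is independent of $W$, so it has zero covariation with $W$. By Girsanov's theorem, $W$ is an $(\F_t)$-Brownian motion under $Q$. Thus $Q$ defines a martingale model with the prescribed volatility law.

\emph{Step 3: the law of $\xi_i$.} Let $g$ be the indicator of a Borel set. On $\{p\geqslant2\}$,
\begin{align*}
E[g(\xi_i)\{1+q(Z_i)\tilde\rho_i\}\mid\mathcal H]
&=\int g\varphi+\sum_{k\geqslant1}\frac{m_i^k}{k!\,c_k}\,E[\tilde\rho_i\rho_i^k\mid\mathcal H]\int gH_k\varphi\\
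&=\int g\,e_{m_i}\varphi .
\end{align*}
Here $E[\tilde\rho_i\rho_i^k\mid\mathcal H]=c_k$ by independence, and termwise integration is justified by the convergence of the series for $q$ in $L^2$, given $\mathcal H$. By (\ref{clip}), replacing $q$ with $\bar q_i$ changes the left side by at most $2^{-p}$. On $\{p<2\}$, the discrepancy from $\int g\,e_{m_i}\varphi$ is at most $1\leqslant4\cdot2^{-p}$. Hence
\[
\|Q(\xi_i\in\cdot\mid\F_{i-1})-N(m_i,1)\|\leqslant4E[2^{-p}\mid\V_{i-1}].
\]
The right side has the same mean under $Q$ as under $P$. By convexity, this mean also bounds the expected distance when we condition only on $(\zeta,\xi_1,\ldots,\xi_{i-1})$. Apply Lemma~\ref{lem:chain} with $\nu$ the law under $Q$, and use $(\log2)/256>1/400$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tvpwy}]
Fix $a\in(0,a_\Lambda)$ and put $\delta_n:=a/(2\sqrt{\log n})$. Apply Theorem~\ref{thm:n}(a) with $m_i=\delta_ni/n$. The total variation error is at most $C/n$. Since $\sqrt n\,\delta_n\to\infty$,
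\begin{equation}\label{shape}
\max_{i\leqslant n}\Big|\frac{x_i}{n\delta_n}-\frac{(i/n)^2}2\Big|=o_p(1),\qquad\sum_{i=1}^n(x_i-x_{i-1})^2=O_p(n).
\end{equation}
The numerator of $\mathrm{TVDF}_1$ therefore equals
\[
\frac12\Big\{x_n^2-x_1^2-\sum_{i=2}^n(x_i-x_{i-1})^2\Big\}-\bar x(x_n-x_1)=n^2\delta_n^2\Big\{\frac18-\frac1{12}+o_p(1)\Big\}.
\]
The squared denominator is $n^3\delta_n^2\{\frac1{20}-\frac1{36}+o_p(1)\}$. Hence $\mathrm{TVDF}_1/(\sqrt n\,\delta_n)\to\sqrt5/8$ in probability.

For the feasible statistic, $\sigma\leqslant\Lambda$ gives $P(|r_{ij}|\geqslant\phi_h)\leqslant2\exp\{-\phi_h^2/(2\Lambda^2h)\}$. There are $n/h=o(h^{-2})$ returns, so with probability tending to one none is truncated. Put $\hat\omega_i^2:=\sum_jr_{ij}^2$. The error $\hat\omega_i^2-\omega_i^2$ is a sum of $1/h$ martingale differences, each with second moment at most $Ch^2$. So $\sum_i(\hat\omega_i^2-\omega_i^2)^2=O_p(nh)=o_p(1)$. Since $\omega_i\geqslant1$, also $\sum_i(\omega_i/\hat\omega_i-1)^2=o_p(1)$. The Cauchy-Schwarz inequality now gives $\sum_i|\hat\xi_i-\xi_i|=o_p(\sqrt n)$. Thus (\ref{shape}) holds for the feasible pseudo-sample, and the same calculation applies.
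\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Here $\kappa\asymp n^{-1}\log n$, so by Lemma~\ref{lem:disc} we may replace (\ref{alt}) with (\ref{disc}).

(a) The sequence $e^{-\kappa(i-i_1)^+}y_i$ is a martingale with second moment at most $Cn$. By Doob's inequality, $\max_i|y_i|=O_p(n^{1/2+\lambda})$. By A1, $\max_i\omega_i^{-1}=O_p(n^\epsilon)$ for every $\epsilon>0$. Since $\lambda<1/2$, there is $\epsilon>0$ with $P(\max_i|m_i|>n^{-\epsilon})\to0$. Replacing the drift functions with $m_i\one\{|m_i|\leqslant n^{-\epsilon}\}$ therefore changes the law of the signal by $o(1)$.

By Theorem~\ref{thm:n}(a), the modified signal is imitated in $\M(\Lambda)$ with error at most $Cn\exp(-a^2n^{2\epsilon}/2)$. Under A2, Theorem~\ref{thm:law} imitates it in $\M_\sigma$ with error at most $C_p\,n^{1-p\epsilon}\sup_iEv_i^{-p}$ for every $p>0$. Both errors tend to zero, which proves (a).

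(b) In $\M(\Lambda)$ we have $E\xi_n^2\leqslant E\{(y_n-y_{n-1})/f_n\}^2\leqslant\Lambda^2$. In $\M_\sigma$ we have $E|\xi_n|\leqslant(E\omega_n^2\,E\omega_n^{-2})^{1/2}\leqslant C$. In either case the size tends to zero.

Under (\ref{disc}) and given $\sigma$, the variable $\xi_n$ is centered normal with variance at least
\[
(e^\kappa-1)^2e^{2\kappa(n-1-i_1)}\,\omega_n^{-2}\sum_{j\leqslant i_1}\omega_j^2
\geqslant\frac{n^{2\lambda-1}\log^2n}{C\,\omega_n^2\;i_1^{-1}\sum_{j\leqslant i_1}\omega_j^{-2}},
\]
by the inequality between arithmetic and harmonic means. The denominator is $O_p(1)$ by A1. For $\lambda\geqslant1/2$, it follows that $P(|\xi_n|\leqslant\sqrt{\log n})\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:monitor}]
The first claim is Lemma~\ref{lem:rule}(a). By A4 and Lemma~\ref{lem:disc}, we may work under (\ref{disc}).

By A3, $|y_{i_1}|/\sqrt n$ and its reciprocal are both $O_p(1)$. For $i\geqslant i_1$, the martingale $e^{-\kappa(i-i_1)}y_i-y_{i_1}$ has second moment at most $\bar\omega^2/(2\kappa)=o(n)$. Doob's inequality gives $y_i=e^{\kappa(i-i_1)}y_{i_1}\{1+o_p(1)\}$, uniformly over $i_1\leqslant i\leqslant n$. Hence, uniformly over $i_1<i\leqslant n$,
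\begin{equation}\label{drift}
m_i=\operatorname{sgn}(y_{i_1})\,\frac{b}{\omega_is_n}\,e^{-\kappa(T(b)-i)}\{1+o_p(1)\}.
\end{equation}
It also follows from A4 that $\kappa(T(b)-i_1)\to\infty$ in probability, and that
\begin{equation}\label{horizon}
P\big(T(b)\leqslant i_1+\kappa^{-1}\log n\big)\to1 .
\end{equation}

(a) Choose $a'$ and $a$ with $b/\underline\omega<a'<a<a_\Lambda$. Using the same $\sigma$ and $(\varepsilon_i)$, form the Gaussian signal with drift functions
\[
m_i\one\{|m_i|\leqslant a'/s_n,\ i\leqslant i_1+\kappa^{-1}\log n\}.
\]
By (\ref{drift}) and (\ref{horizon}), it coincides with the original signal up to time $T(b)\wedge n$, with probability tending to one. Since $\tilde\imath$ is a stopping time, $P(\tilde\imath\leqslant T(b)\wedge n)$ is at most $o(1)$ plus the probability of an alarm for the modified signal.

The modified signal has nonzero drift on at most $\kappa^{-1}\log n$ days. By Theorem~\ref{thm:n}(a), it is imitated in $\M(\Lambda)$ with error at most
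\[
C\kappa^{-1}\log n\,\exp\Big(-\frac{a^2s_n^2}{2a'^2}\Big)=C\kappa^{(a/a')^2-1}\log n .
\]
This tends to zero, because $\kappa\leqslant n^{-1/2}$ for large $n$. The probability of an alarm for the modified signal is therefore at most $\beta_n(\tilde\imath)+o(1)$.

(b) Choose $a>a_\Lambda$ and $\gamma>0$ with $be^{-\gamma}/\bar\omega>a$, and put $w:=\lfloor\gamma/\kappa\rfloor$. By A4, $w=o(n)$, $\log w/\log\log n\to\infty$ and $\sqrt{2\log w}/s_n\to1$. Suppose that $T(b)\leqslant n$. Outside an event of vanishing probability, the $w$ days ending at $T(b)$ all come after $i_1$, and by (\ref{drift}) their drifts have a common sign and absolute values of at least $a/\sqrt{2\log w}$. The claim follows from Lemma~\ref{lem:rule}(b).

(c) Now $\underline\omega=\bar\omega=\sigma$, and (\ref{horizon}) gives $P(T(b)\leqslant n)\to1$ for every $b>0$. For $\epsilon>0$, put $b_\pm:=a_\Lambda\sigma e^{\pm\epsilon/3}$. By (a) and (b), with probability tending to one,
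\[
T(b_-)<\hat\imath\leqslant T(b_+)\qquad\text{and}\qquad T(b_-)<\tilde\imath .
\]
Since $\kappa\{T(b_+)-T(b_-)\}\leqslant2\epsilon/3+\kappa$ and $\epsilon$ is arbitrary, both claims follow.
\end{proof}

\end{document}
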